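\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{\bf When Are Mean-Based Bounds in Difference-in-Differences Insensitive to Functional Form?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences (DID) analyses depend on the scale on which the outcome is measured. Parallel trends holds on every scale only under an exact equality between distributions. Ye, Keele, Hasegawa and Small asked what the corresponding condition is for their bracketing bounds. We answer this question for every rule, linear or not, that bounds a counterfactual mean using finitely many observed means. Such a rule is valid on all scales if and only if its bounds are implied by linear combinations of the observed distributions that bracket the counterfactual distribution in stochastic order. If the rule returns a point on even one scale, the bracket collapses to an equality. With two control groups, the treated group's distributional trend must lie between those of the controls when they are ordered, and must be a mixture of them otherwise. We derive the sharp identified set and a finite-sample confidence region. We then show that if the treated trend avoids the extreme tails of the control trends on each scale, there exist two pooled control groups that bracket it on all scales. In a benchmark with $m$ outcome categories and i.i.d.\ isotropic Gaussian group trends, bracketing on all scales takes $m^{1/2+o(1)}$ control groups, whereas matching the treated trend by a convex combination takes $e^{m/2+o(m)}$.
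\end{abstract}

\noindent{\it Keywords:} bracketing, parallel trends, partial identification, stochastic dominance, union bounds

\section{Introduction}

Difference-in-differences (DID) imputes the mean outcome that a treated group would have had without treatment from the mean outcomes of other groups and periods. Before any means are computed, the analyst must choose a scale, such as levels or logarithms. Trends that are parallel on one scale are usually not parallel on another (Athey and Imbens, 2006; Kahn-Lang and Lang, 2020). Roth and Sant'Anna (2023) showed that parallel trends holds for all strictly monotone transformations exactly when the distribution functions of the two groups change by the same amount at every point. An arbitrarily small perturbation destroys this equality.

A large literature replaces parallel trends by bounds. Hasegawa et al.\ (2019) and Ye et al.\ (2020) bracket the trend of the treated group between the trends of two control groups. Manski and Pepper (2018), Ban and K\'edagni (2022) and Rambachan and Roth (2023) restrict the size of the violation, often by reference to earlier periods. Bei (2023) studies inference for the union bounds that many of these approaches produce. Since the assumptions concern means, they too refer to a scale. Ye et al.\ (2020, Section 3.1) point this out and leave open whether their monotone trends assumption admits a characterization like that of Roth and Sant'Anna. Behind their question lies a broader one: can giving up point identification free a comparison of means from its dependence on functional form?

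In this article, we show that it can, and that bracketing of distributions is the only mechanism by which it does. Theorem~\ref{th:general} treats an arbitrary rule that maps finitely many observed means to an interval. This class includes the bounds above. It also includes synthetic control (Abadie et al., 2010) and interactive fixed effects imputations (Bai, 2009) computed from cell means. A rule is valid on every scale precisely when its bounds follow from stochastic dominance relations between the counterfactual distribution and linear combinations of observed distributions. Point identification on one scale then forces an exact linear identity among the distributions.

For union bounds, a single pair of dominance relations serves for all scales, and the observed distributions determine whether they collapse to an equality (Theorem~\ref{th:union}). This answers the question of Ye et al. When there is no collapse, the bounds can be valid on every scale although the groups differ in both level and trend. We find the exact condition for this ordering in an interactive fixed effects model with logistic errors. We then ask how many control groups are needed. We give a nonparametric answer under an overlap condition (Theorem~\ref{th:overlap}) and thresholds for Gaussian group trends (Theorems~\ref{th:gauss} and~\ref{th:threshold}).

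Other work addresses functional form by changing the model. The changes-in-changes method of Athey and Imbens (2006) is invariant, but it is not a rule based on means. A recent preprint (2026, arXiv:2612.25411) lets an unknown transformation range over the Box--Cox family. Hounyo (2026) derives sharp bounds and linear programming falsification tests for distributional designs built from mixtures of pre-policy discrepancies. Our results say when a mixture restriction of this kind is forced by an assumption about means, and what replaces it otherwise.

Section~\ref{sec:review} sets up notation and reviews the known result. Section~\ref{sec:general} gives the characterization and its consequences for identification and inference. Section~\ref{sec:design} studies the number of control groups, and Section~\ref{sec:end} concludes. All proofs are in the Supplement.

\section{Review: Functional Form in DID}\label{sec:review}

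The outcome takes values in a Borel set $\Y\subseteq\R$. Group $0$ is treated in periods $2,\dots,T$, and groups $1,\dots,K$ are never treated. When $K=2$ we call the control groups $a$ and $b$. Let $P_{g,t}$ be the distribution of the untreated potential outcome in group $g$ and period $t$. All of these distributions are observed except $P_{0,2},\dots,P_{0,T}$. The \emph{distributional trend} of group $g$ is the signed measure $\Delta_{g,t}=P_{g,t}-P_{g,t-1}$.

A \emph{scale} is a strictly increasing function $h:\Y\to\R$ that is integrable under the finitely many distributions being compared. Sums and positive multiples of scales are scales. For a finite signed measure $\nu$ on $\Y$, write
\[
\nu(h)=\int h\,d\nu,\qquad \bar\nu(y)=\nu\{x:x>y\}.
\]
Thus $\Delta_{g,t}(h)$ is the change in the mean of the transformed outcome. The assumption of Ye et al.\ (2020), stated for $K$ control groups, is the following.

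\begin{assum}[monotone trends on scale $h$]\label{as:mt}
For $t=2,\dots,T$,
\[
\min_{1\le k\le K}\Delta_{k,t}(h)\le\Delta_{0,t}(h)\le\max_{1\le k\le K}\Delta_{k,t}(h).
\]
\end{assum}

We call an assumption or a bound \emph{scale-free} if it holds on every scale. For $K=1$, Assumption~\ref{as:mt} is parallel trends. The theorem of Roth and Sant'Anna (2023) says that it is then scale-free if and only if $\Delta_{0,t}=\Delta_{1,t}$.

We write $\nu\preceq\nu'$ if the two signed measures have the same total mass and $\bar\nu(y)\le\bar\nu'(y)$ for all $y\in\R$. For probability measures this is first-order stochastic dominance. If $\nu$ has total mass zero, let
\[
\|\nu\|_h=\int_{\R}\big|\nu\{h>u\}\big|\,du .
\]
For a difference of two probability measures, this is their Wasserstein distance on scale $h$. We will use the following standard facts.

\begin{lemma}\label{lem}
Let $\nu$ be a finite signed measure on $\Y$.\\
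(a) If $\nu(h)\ge0$ for all bounded scales $h$, then $\nu\succeq0$.\\
(b) If $\nu\succeq0$ and $h$ is nondecreasing and $|\nu|$-integrable, then $\nu(h)=\|\nu\|_h\ge0$.\\
(c) If $\nu$ has total mass zero, $h$ is strictly increasing and $\|\nu\|_h=0$, then $\nu=0$.
\end{lemma}

\section{A General Characterization of Scale-Free Bounds}\label{sec:general}

\subsection{Arbitrary Rules Based on Means}

Let $P_1,\dots,P_J$ be observed outcome distributions, for example one for each group, period and covariate stratum. Let $P_*$ be a counterfactual distribution. On scale $h$, the observed means are $v(h)=(P_1(h),\dots,P_J(h))$. A \emph{rule} is any pair of functions $L:\R^J\to[-\infty,\infty)$ and $U:\R^J\to(-\infty,\infty]$. It is scale-free if
\[
L(v(h))\le P_*(h)\le U(v(h))\qquad\text{for every scale }h.
\]
We impose no linearity or continuity. A rule may refit weights or latent factors on each scale, and it may decline to answer by returning infinite bounds. A \emph{combination} is a signed measure $\sum_jc_jP_j$ with real coefficients that sum to one.

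\begin{theorem}\label{th:general}
(a) A rule is scale-free if and only if both of the following hold for every scale $h$.
\begin{enumerate}
\item[(i)] If $U(v(h))<\infty$, some combination $Q^+$ satisfies $P_*\preceq Q^+$ and $Q^+(h)\le U(v(h))$.
\item[(ii)] If $L(v(h))>-\infty$, some combination $Q^-$ satisfies $Q^-\preceq P_*$ and $Q^-(h)\ge L(v(h))$.
\end{enumerate}
(b) If a rule is scale-free and its bounds are finite on scale $h$, some combination $Q$ satisfies
\[
\|P_*-Q\|_h\le\tfrac12\{U(v(h))-L(v(h))\}.
\]
In particular, if the two bounds coincide on a single scale, then $P_*$ is a combination.
\end{theorem}

Part (a) says that every scale-free bound is implied by a bracket $Q^-\preceq P_*\preceq Q^+$, whatever model was used to derive it. Part (b) is restrictive when the outcome has more than $J$ possible values. In that case, moving from DID to a more flexible point imputation from means cannot remove the need for an exact identity among distributions. Part (b) also quantifies the cost of departing from such an identity. On each scale, the bounds must be at least twice as wide as the distance from $P_*$ to the set of combinations.

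\subsection{Union Bounds and Monotone Trends}

Fix combinations $Q_1,\dots,Q_K$. The associated \emph{union bounds} are
\begin{equation}\label{eq:union}
\min_kQ_k(h)\le P_*(h)\le\max_kQ_k(h).
\end{equation}
Assumption~\ref{as:mt} in period $t$ has this form, with $P_*=P_{0,t}$ and $Q_k=P_{0,t-1}+\Delta_{k,t}$. So does the relative magnitudes restriction of Rambachan and Roth (2023) with one post-treatment period. There the $Q_k$ are the DID imputation plus or minus $\bar M$ times each pre-treatment difference in distributional trends. For a probability vector $w$, let $Q_w=\sum_kw_kQ_k$.

\begin{theorem}\label{th:union}
(a) The bounds \eqref{eq:union} are scale-free if and only if there are probability vectors $w^-$ and $w^+$ with
\[
Q_{w^-}\preceq P_*\preceq Q_{w^+}.
\]
(b) Exactly one of the following two cases occurs.
\begin{itemize}
\item[] \emph{Rigid case:} $Q_1(h)=\dots=Q_K(h)$ on some scale $h$.
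\item[] \emph{Ordered case:} $Q_w\preceq Q_{w'}$ and $Q_w\ne Q_{w'}$ for some probability vectors $w,w'$.
\end{itemize}
(c) In the rigid case, \eqref{eq:union} is scale-free if and only if $P_*=Q_w$ for some probability vector $w$.
\end{theorem}

The weights in (a) do not depend on the scale, and the case distinction in (b) does not involve $P_*$. The theorem of Roth and Sant'Anna is the case $K=1$, which is always rigid. A relative magnitudes restriction with $\bar M>0$ is rigid exactly when some scale makes all pre-treatment trends parallel. For two control groups we obtain the characterization that Ye et al.\ asked for.

\begin{cor}\label{cor}
Let $K=2$. Assumption~\ref{as:mt} is scale-free if and only if the following holds in each period $t\ge2$.\\
(i) If the control trends are ordered, say $\Delta_{a,t}\preceq\Delta_{b,t}$, then $\Delta_{a,t}\preceq\Delta_{0,t}\preceq\Delta_{b,t}$.\\
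(ii) If they cross, meaning that $\bar\Delta_{a,t}-\bar\Delta_{b,t}$ takes both signs, then $\Delta_{0,t}=w_t\Delta_{a,t}+(1-w_t)\Delta_{b,t}$ for some $w_t\in[0,1]$.
\end{cor}

The most direct analogue of the result for parallel trends would be to require monotone trends for each indicator $1\{Y>y\}$. That is not sufficient. Take $\Y=\{0,1,2\}$, and let the probabilities of exceeding $0$ and $1$ be $(0.7,0.2)$ under $Q_a$, $(0.6,0.3)$ under $Q_b$ and $(0.68,0.28)$ under $P_*$. Both indicators are bracketed, but the three means are $0.9$, $0.9$ and $0.96$.

Case (i) consists of inequalities, which leaves room for groups that differ systematically. Consider the model that Ye et al.\ use to motivate their assumption. On some scale, the untreated outcome in group $g$ and period $t\in\{1,2\}$ is
\begin{equation}\label{eq:ife}
\mu_{g,t}+\varepsilon,\qquad \mu_{g,t}=\alpha_t+\eta_g+\lambda_gF_t,
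\end{equation}
where we take $\varepsilon$ to have the same distribution in every cell. Let $\delta_g=\mu_{g,2}-\mu_{g,1}$ be the trend of group $g$, and let $\ell_g=(\mu_{g,1}+\mu_{g,2})/2$ be its level. With two periods we drop the subscript $t$ from $\Delta_{g,t}$.

\begin{prop}\label{pr:ife}
(a) Suppose $E|\varepsilon|<\infty$ and all $\delta_g$ have the same nonzero value. Then Assumption~\ref{as:mt} is scale-free if and only if $\ell_k=\ell_0$ for some control group $k$.\\
(b) Suppose $\varepsilon$ is standard logistic and $\delta_0>0$. Then $\Delta_a\preceq\Delta_0\preceq\Delta_b$ if and only if
\begin{equation}\label{eq:sinh}
e^{|\ell_a-\ell_0|}\sinh(\delta_a/2)\le\sinh(\delta_0/2)\le e^{-|\ell_b-\ell_0|}\sinh(\delta_b/2).
\end{equation}
\end{prop}

By (a), control groups that share the treated trend but not its level never give scale-free bounds. By (b), control groups whose trends differ enough to offset their differences in level do. For example, \eqref{eq:sinh} holds strictly when $(\delta_a,\delta_0,\delta_b)=(0.1,0.2,0.4)$ and both level gaps are $0.5$. Logistic distributions with distinct locations are linearly independent, so in this example $P_{0,2}$ is not a combination of the five observed untreated distributions. By Theorem~\ref{th:general}(b), no rule that computes a point from their means is scale-free. The bracketing bounds are scale-free, and they remain so for all nearby parameter values.

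\subsection{Identification}

A scale-free assumption restricts the whole counterfactual distribution. Let $\mathcal G$ be the set of sequences $(G_1,\dots,G_T)$ of probability distributions such that $G_1=P_{0,1}$ and, for each $t\ge2$ and some probability vectors $w_t^-$ and $w_t^+$,
\begin{equation}\label{eq:set}
\sum_kw^-_{k,t}\Delta_{k,t}\preceq G_t-G_{t-1}\preceq\sum_kw^+_{k,t}\Delta_{k,t}.
\end{equation}
For a sequence of control groups $\kappa=(\kappa_2,\dots,\kappa_T)$, let $Q_{t,\kappa}=P_{0,1}+\sum_{s=2}^t\Delta_{\kappa_s,s}$.

\begin{theorem}\label{th:id}
Suppose Assumption~\ref{as:mt} is scale-free.\\
(a) The sharp identified set for $(P_{0,1},\dots,P_{0,T})$ is $\mathcal G$. It is convex. If $\Y$ is finite, the sharp bounds on any counterfactual mean are the values of two linear programs.\\
(b) Suppose every $Q_{t,\kappa}$ is a nonnegative measure. For each nondecreasing $h$ integrable under the observed distributions, the sharp bounds on $P_{0,t}(h)$ are $\min_\kappa Q_{t,\kappa}(h)$ and $\max_\kappa Q_{t,\kappa}(h)$. For $\tau\in(0,1)$, the sharp bounds on the $\tau$-quantile of $P_{0,t}$ are the smallest and largest $\tau$-quantiles of the $Q_{t,\kappa}$.\\
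(c) Suppose $K=2$ and the control trends cross in every period. Then $\mathcal G$ has dimension at most $T-1$. Suppose further that treatment is known not to affect the probability of exceeding some $y_0$, and that $\bar\Delta_{a,t}(y_0)\ne\bar\Delta_{b,t}(y_0)$ for all $t$. Then every $P_{0,t}$ is point identified.
\end{theorem}

The distributions of the treated potential outcomes in group $0$ are observed, so (b) gives sharp bounds on average, distributional and quantile treatment effects. Part (c) is relevant for a minimum wage law that does not affect the share of workers above some high wage. It allows the weights to change over time and uses only one pre-treatment period.

\subsection{Inference and Falsification}

By Corollary~\ref{cor}, the identified set can shrink abruptly when the control trends begin to cross. Valid inference does not require a preliminary test for crossing. Suppose each of the $KT+1$ observed untreated cells supplies an i.i.d.\ sample of size at least $n$, with arbitrary dependence between cells. Let $\hat S_{g,t}$ be the empirical survival functions, and set
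\[
\hat D_{k,t}=\hat S_{k,t}-\hat S_{k,t-1},\qquad \epsilon=\sqrt{\frac{\log\{2(KT+1)/\alpha\}}{2n}} .
\]
Let $\hat{\mathcal G}$ be the set of sequences of probability distributions with $\sup_y|\bar G_1-\hat S_{0,1}|\le\epsilon$ such that, for each $t\ge2$ and some probability vectors $w_t^\pm$,
\[
\sum_kw^-_{k,t}\hat D_{k,t}-2\epsilon\le\bar G_t-\bar G_{t-1}\le\sum_kw^+_{k,t}\hat D_{k,t}+2\epsilon\qquad\text{at every }y.
\]

\begin{prop}\label{pr:ci}
With probability at least $1-\alpha$, both of the following hold.\\
(a) $\mathcal G\subseteq\hat{\mathcal G}$.\\
(b) If $K=2$ and $\bar\Delta_{a,t}-\bar\Delta_{b,t}$ takes a value above $\gamma>0$ and a value below $-\gamma$, then every member of $\hat{\mathcal G}$ satisfies
\[
\min_{w\in[0,1]}\sup_y\big|\bar G_t-\bar G_{t-1}-w\bar\Delta_{a,t}-(1-w)\bar\Delta_{b,t}\big|\le(4+16/\gamma)\epsilon .
\]
\end{prop}

Rejecting when $\hat{\mathcal G}$ is empty is a level $\alpha$ falsification test of the scale-free assumption. Like the test of Roth and Sant'Anna (2023), it uses the fact that a counterfactual distribution cannot have negative mass.

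\section{Assessing the Design: How Many Control Groups?}\label{sec:design}

We now take two periods and ask when a pool of control groups can be expected to bracket the treated group on every scale.

\subsection{A Nonparametric Overlap Condition}

Let $(\Omega,\Lambda)$ be a probability space of control units, finite or infinite. Unit $\omega$ has outcome distributions $P_{\omega,1}$ and $P_{\omega,2}$, measurable in $\omega$, and trend $\Delta_\omega$. The treated trend $\Delta_0$ is fixed.

\begin{assum}[overlap of trends]\label{as:overlap}
There is $p>0$ such that, for every bounded scale $h$,
\[
\Lambda\{\Delta_\omega(h)\ge\Delta_0(h)\}\ge p\quad\text{and}\quad\Lambda\{\Delta_\omega(h)\le\Delta_0(h)\}\ge p .
\]
\end{assum}

The units that outpace the treated group may be entirely different on different scales. A \emph{pooled group of size $p$} is given by a measurable inclusion probability $s:\Omega\to[0,1]$ with $\int s\,d\Lambda=p$. Its trend is $p^{-1}\int s(\omega)\Delta_\omega\,d\Lambda$.

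\begin{theorem}\label{th:overlap}
Suppose Assumption~\ref{as:overlap} holds.\\
(a) There are pooled groups $a$ and $b$ of size $p$ with $\Delta_a\preceq\Delta_0\preceq\Delta_b$.\\
(b) Draw $K$ control units independently from $\Lambda$. Let $e_K$ be the smallest $e\ge0$ such that
\[
\sum_kw_k^-\bar\Delta_k-e\le\bar\Delta_0\le\sum_kw_k^+\bar\Delta_k+e\qquad\text{at every }y
\]
for some probability vectors $w^\pm$. Then $E(e_K)\le8/\sqrt{pK}$.
\end{theorem}

Part (a) turns a condition on each scale separately into two fixed control groups that work on all scales. It is an existence statement, since the groups depend on $\Delta_0$. In (b), Assumption~\ref{as:mt} holds up to an error $e_K$ simultaneously on all scales with values in $[0,1]$. Neither part restricts the outcome distributions or requires treatment to be randomized.

\subsection{Thresholds for Gaussian Trends}

To study exact bracketing, let $\Y$ have $m\ge2$ points. A trend is then a vector in $\R^m$ whose entries sum to zero. Suppose the control trends are i.i.d.\ Gaussian on this hyperplane, with mean $\mu$ and a covariance $\Sigma$ that is nonsingular there. This is a model for small group-period shocks. Any finite set of such vectors becomes a set of differences of probability vectors after multiplication by a small constant, and this does not affect bracketing.

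Let $\sigma(h)=(h^\top\Sigma h)^{1/2}$. For a nonempty family $\mathcal H$ of nonconstant functions, define
\[
\rho=\sup_{h\in\mathcal H}\frac{|\Delta_0(h)-\mu(h)|}{\sigma(h)},\qquad
W=E\sup_{h\in\mathcal H}\frac{|\Delta_1(h)-\mu(h)|}{\sigma(h)} .
\]
The number $\rho$ is the standardized violation of parallel trends for the worst $h$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:gauss}
Fix any $\Delta_0$. Let $\pi_K$ be the probability that $K$ i.i.d.\ Gaussian control trends satisfy the inequalities of Assumption~\ref{as:mt} for all $h\in\mathcal H$.\\
(a) $\pi_K\le K\Phi(-\rho)$.\\
(b) There is a universal constant $C$ such that, for $R=\max(\rho,1)$ and $\beta\in(0,1)$,
\[
K\Phi(-R)\ge C\{W^2R^2+\log(1/\beta)\}\quad\Longrightarrow\quad\pi_K\ge1-\beta .
\]
\end{theorem}

Thus the worst single scale determines the required number of control groups, up to a factor polynomial in $W$ and $R$. Hayakawa et al.\ (2023) prove a comparable relation between Tukey depth and membership in a random convex hull. Their result allows arbitrary distributions and loses a factor proportional to the dimension. Replacing the dimension by $W^2R^2$ is what gives the exact exponent for bracketing below.

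Take an infinite sequence of control groups. Let $K_{\rm ord}$ be the smallest $K$ for which the first $K$ fall in the ordered case of Theorem~\ref{th:union}. Let $K_{\rm br}$ be the smallest $K$ for which Assumption~\ref{as:mt} is scale-free. Let $K_{\rm mix}$ be the smallest $K$ for which $\Delta_0$ is a convex combination of $\Delta_1,\dots,\Delta_K$. Equivalently, $K_{\rm mix}$ is the smallest $K$ for which some weighted average of the controls satisfies parallel trends on every scale.

\begin{theorem}\label{th:threshold}
Let $\Delta_0,\Delta_1,\dots$ be i.i.d.\ Gaussian with $\Sigma$ proportional to $I-m^{-1}\mathbf 1\mathbf 1^\top$, and let $m\to\infty$.\\
(a) In probability,
\[
\frac{K_{\rm ord}}{\log m}\to1,\qquad\frac{\log K_{\rm br}}{\log m}\to\frac12,\qquad\frac{\log K_{\rm mix}}{m}\to\frac12 .
\]
(b) If $K=\lceil m^\gamma\rceil$ for a fixed $\gamma>1/2$, the half-width of the bracket is at most
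\[
\{1+\sqrt{2\gamma}+o_P(1)\}\sqrt{\log m}\;\sigma(h),
\]
uniformly over scales $h$.\\
(c) Fix $c<1$. Consider any bounds on $\Delta_0(h)$ that are computed from the control trends and have half-width at most $c\sqrt{\log m}\,\sigma(h)$ on every scale. The probability that they hold on all scales tends to zero.
\end{theorem}

With well under $\log m$ control groups, scale-free bracketing demands an exact equality. The proof shows, for instance, that two control groups are rigid with probability $1-2/m$. Beyond $m^{1/2+o(1)}$ control groups, scale-free bracketing typically holds, and for polynomially many groups the width has the best possible order. An exact match by a convex combination takes exponentially many groups. The first limit in (a) is an application of a formula of Kabluchko et al.\ (2017), and the third can also be deduced from Hayakawa et al.\ (2023).

\section{Concluding Remarks}\label{sec:end}

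A bound computed from finitely many means is insensitive to functional form exactly when it is implied by a bracket of distributions. Point identification collapses this bracket to an equality, while partial identification need not. This gives a reason for bracketing beyond the failure of parallel trends on a chosen scale. It also suggests a diagnostic for a study with two control groups, which is to plot $\bar\Delta_{a,t}-\bar\Delta_{b,t}$. If this curve changes sign, the investigator must defend either particular scales or the exact mixture in Corollary~\ref{cor}(ii).

The characterization does not cover methods that use features of the cell distributions other than their means. The thresholds in Theorem~\ref{th:threshold} are proved only for isotropic Gaussian trends. We do not claim that the rate in Theorem~\ref{th:overlap}(b) or the confidence region in Proposition~\ref{pr:ci} is optimal.

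\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.}, 105:493--505.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. \emph{Inf. Inference}, 3:224--294.

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica}, 74:431--497.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica}, 77:1229--1279.

Ban, K. and K\'edagni, D. (2022). Robust difference-in-differences models. arXiv:2211.06710.

Bei, X. (2023). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper, Duke University.

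Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Fan, K., Glicksberg, I., and Hoffman, A. J. (1957). Systems of inequalities involving convex functions. \emph{Proc. Amer. Math. Soc.}, 8:617--622.

Hasegawa, R. B., Webster, D. W., and Small, D. S. (2019). Evaluating Missouri's handgun purchaser law: A bracketing method for addressing concerns about history interacting with group. \emph{Epidemiology}, 30:371--379.

Hayakawa, S., Lyons, T., and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185:705--746.

Hounyo, U. (2026). Probability-feasible historical transport: Sharp bounds and falsification tests for distributional pre-trend designs. arXiv:2611.29632.

Kabluchko, Z., Vysotsky, V., and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.}, 27:880--918.

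Kahn-Lang, A. and Lang, K. (2020). The promise and pitfalls of differences-in-differences. \emph{J. Bus. Econom. Statist.}, 38:613--620.

Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25:1998--2017.

Manski, C. F. and Pepper, J. V. (2018). How do right-to-carry laws affect crime rates? Coping with ambiguity using bounded-variation assumptions. \emph{Rev. Econ. Stat.}, 100:232--244.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. \emph{Rev. Econ. Stud.}, 90:2555--2591.

Roth, J. and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91:737--747.

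Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176.

\emph{Treatment effect identification when the transformation is unknown: Generalized difference-in-differences over the Box--Cox family} (2026). arXiv:2612.25411.

Ye, T., Keele, L., Hasegawa, R., and Small, D. S. (2020). A negative correlation strategy for bracketing in difference-in-differences. arXiv:2006.02423.

}

\newpage
\begin{center}{\sffamily\bfseries\Large Supplement}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem}}

(a) The scales $\pm1+\Phi/n$ converge boundedly to $\pm1$, so $\nu(\Y)=0$. The scales $x\mapsto\Phi\{n(x-y)-\sqrt n\}$ converge boundedly to $1\{x>y\}$, so $\bar\nu(y)\ge0$.

(b) Since $\nu$ has total mass zero, Fubini's theorem gives
\[
\nu(h)=\int_0^\infty\nu\{h>u\}\,du-\int_{-\infty}^0\nu\{h\le u\}\,du=\int_\R\nu\{h>u\}\,du .
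\]
Each set $\{h>u\}$ is empty, all of $\Y$, or the intersection of $\Y$ with $(y,\infty)$ or $[y,\infty)$. Its measure is therefore a value or a limit of $\bar\nu$, and is nonnegative.

(c) The function $u\mapsto\nu\{h>u\}$ is right-continuous and vanishes almost everywhere, so it vanishes identically. The image of $\nu$ under $h$ is thus zero. Since $h$ is strictly increasing, each set $\Y\cap(y,\infty)$ is the preimage of an interval. Hence $\bar\nu=0$ and $\nu=0$. \qed

\subsection{Proof of Theorem~\ref{th:general}}

(a) Conditions (i) and (ii) are sufficient by Lemma~\ref{lem}(b). For necessity we use the duality argument of classical moment problems (Karlin and Studden, 1966), with the scale as the unknown.

Let $V=\{v(g):g\text{ a scale}\}$. This set is closed under addition and positive scaling, so its affine hull is its linear span $E$. We claim that $V$ is open in $E$. Otherwise some $v(g_0)$ is a boundary point, and there is a nonzero $c\in E$ with $c^\top v\ge c^\top v(g_0)$ for all $v\in V$. Taking $v=2v(g_0)$ and $v=v(g_0)/2$ shows that $c^\top v(g_0)=0$. The measure $\nu=\sum_jc_jP_j$ then satisfies $\nu(g)\ge0$ for all scales $g$, and $\nu(g_0)=0$. By Lemma~\ref{lem}, $\nu=0$. So $c$ is orthogonal to $V$, which contradicts $0\ne c\in E$.

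For $v\in V$, define
\[
f(v)=\sup\{P_*(g):g\text{ a scale},\ v(g)=v\}\in(-\infty,\infty].
\]
This function is superadditive and positively homogeneous. If the rule is scale-free, then $f\le U$ on $V$.

Fix $h$ and put $v_0=v(h)$, and suppose $U(v_0)<\infty$. For any $v\in V$, openness gives $v_0-\eta v\in V$ for small $\eta>0$. Then
\[
\infty>f(v_0)\ge\eta f(v)+f(v_0-\eta v),
\]
so $f(v)$ is finite. Thus $f$ is a finite concave function on a convex set that is open in $E$. It has a supergradient $c$ at $v_0$, meaning that $f(v)\le f(v_0)+c^\top(v-v_0)$ on $V$. Taking $v=2v_0$ and $v=v_0/2$ gives $c^\top v_0=f(v_0)$, and therefore $f(v)\le c^\top v$ on $V$.

Put $Q^+=\sum_jc_jP_j$. For every scale $g$ we have $P_*(g)\le f(v(g))\le Q^+(g)$. Lemma~\ref{lem}(a) gives $P_*\preceq Q^+$, which includes $\sum_jc_j=1$. Also $Q^+(h)=f(v_0)\le U(v_0)$. This proves (i). The same argument applied to $-P_*$ and $-L$ proves (ii).

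(b) Let $Q=(Q^++Q^-)/2$. By the triangle inequality and Lemma~\ref{lem}(b),
\[
2\|P_*-Q\|_h\le\|P_*-Q^-\|_h+\|Q^+-P_*\|_h=Q^+(h)-Q^-(h)\le U(v(h))-L(v(h)).
\]
The last assertion follows from Lemma~\ref{lem}(c). \qed

\subsection{Proofs of Theorem~\ref{th:union} and Corollary~\ref{cor}}

(a) Sufficiency follows from Lemma~\ref{lem}(b). Necessity is a theorem of the alternative in the style of Fan et al.\ (1957). If the upper bound is scale-free, the convex set
\[
A=\{(P_*(h)-Q_k(h))_{k\le K}:h\text{ a scale}\}
\]
is disjoint from $(0,\infty)^K$. So there is $w\ne0$ with $w^\top z\le w^\top x$ for all $z\in A$ and $x\in(0,\infty)^K$. This forces $w\ge0$ and $w^\top z\le0$ on $A$. Normalize $w$ to sum to one. Then $P_*(h)\le Q_w(h)$ on every scale, and Lemma~\ref{lem}(a) gives $P_*\preceq Q_w$. The lower bound is symmetric.

(b) Suppose the $Q_k$ agree on the scale $h$, and that $Q_w\preceq Q_{w'}$. Then $(Q_{w'}-Q_w)(h)=0$, so $Q_w=Q_{w'}$ by Lemma~\ref{lem}(b) and (c). The two cases are thus exclusive.

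Now suppose the rigid case fails. The convex set $B=\{(Q_k(h)-Q_1(h))_{k\le K}:h\text{ a scale}\}$ does not contain zero. Separating zero from $B$ within the span of $B$ gives a nonzero $c$ in this span with $c^\top z\ge0$ on $B$. The measure $\nu=\sum_kc_k(Q_k-Q_1)$ satisfies $\nu\succeq0$ by Lemma~\ref{lem}(a). It is nonzero because $c$ is not orthogonal to $B$. Its coefficients on $Q_1,\dots,Q_K$ sum to zero. Splitting them into positive and negative parts writes $\nu$ as a positive multiple of some $Q_{w'}-Q_w$, which is the ordered case.

(c) If the bounds are scale-free, (a) gives $Q_{w^-}\preceq P_*\preceq Q_{w^+}$. In the rigid case, (b) forces $Q_{w^-}=Q_{w^+}$, so both equal $P_*$. The converse is immediate.

For the corollary, apply the theorem in each period. If $\Delta_{a,t}\preceq\Delta_{b,t}$, every mixture lies between the two, so (a) reduces to (i). If the trends cross, no two distinct mixtures are ordered, so the rigid case holds and (c) gives (ii). \qed

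\subsection{Proof of Proposition~\ref{pr:ife}}

(a) If $\ell_k=\ell_0$, then $\Delta_k=\Delta_0$ and the assumption is scale-free. Conversely, all mean trends equal the same $\delta\ne0$ on the identity scale, so the rigid case holds. Theorem~\ref{th:union}(c) gives $\Delta_0=\sum_kw_k\Delta_k$. Let $\varphi$ be the characteristic function of $\varepsilon$. Taking Fourier transforms,
\[
\varphi(s)\sin(s\delta/2)\Big(e^{is\ell_0}-\sum_kw_ke^{is\ell_k}\Big)=0\qquad\text{for all }s\in\R .
\]
The first two factors are nonzero for small $s\ne0$. So $\sum_kw_k\cos\{s(\ell_k-\ell_0)\}=1$ for all small $s$. Hence $\ell_k=\ell_0$ whenever $w_k>0$.

(b) For one group, put $A=e^{\mu_{g,1}}$, $B=e^{\mu_{g,2}}$ and $u=e^y$. Then
\[
\bar\Delta_g(y)=\frac{B}{B+u}-\frac{A}{A+u}=\frac{u(B-A)}{(A+u)(B+u)},
\]
which has the sign of $\delta_g$. So if $\delta_a\le0$, both $\Delta_a\preceq\Delta_0$ and the first inequality in \eqref{eq:sinh} hold. If $\delta_b\le0$, both $\Delta_0\preceq\Delta_b$ and the second inequality fail.

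For $\delta_g>0$, let
\[
x_g=B-A=2e^{\ell_g}\sinh(\delta_g/2),\qquad z_g=A^{-1}-B^{-1}=2e^{-\ell_g}\sinh(\delta_g/2).
\]
Since $AB=x_g/z_g$ and $(A+B)^2=x_g^2+4AB$,
\[
\frac1{\bar\Delta_g(y)}=\frac u{x_g}+\frac1{uz_g}+\sqrt{1+\frac4{x_gz_g}} .
\]
The right side is decreasing in $x_g$ and in $z_g$. For two groups with positive trends, $x_g\le x_{g'}$ and $z_g\le z_{g'}$ therefore imply $\Delta_g\preceq\Delta_{g'}$. Letting $u\to\infty$ and $u\to0$ shows that both inequalities are necessary. Together they say that $e^{|\ell_g-\ell_{g'}|}\sinh(\delta_g/2)\le\sinh(\delta_{g'}/2)$. \qed

\subsection{Proof of Theorem~\ref{th:id}}

(a) By Theorem~\ref{th:union}(a), a sequence of counterfactual distributions makes Assumption~\ref{as:mt} scale-free exactly when it satisfies \eqref{eq:set}. Every such sequence is compatible with the data. Indeed, the missing potential outcomes can be drawn from $G_2,\dots,G_T$ independently of all observed variables. The constraints are jointly linear in the $G_t$ and the weights, which gives convexity and the linear programs.

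(b) For each $\kappa$, the sequence $(P_{0,1},Q_{2,\kappa},\dots,Q_{T,\kappa})$ belongs to $\mathcal G$, so the stated values are attained.

Conversely, summing \eqref{eq:set} over periods gives $Q^-\preceq G_t\preceq Q^+$, where $Q^\pm$ is the mixture of the $Q_{t,\kappa}$ with weights $\prod_{s=2}^Tw^\pm_{\kappa_s,s}$. Both tails of $h$ under $G_t$ are bounded by tails under $Q^\pm$, so $h$ is $G_t$-integrable. Lemma~\ref{lem}(b) then gives the bounds on $G_t(h)$.

In particular, the distribution function of $G_t$ lies between the pointwise minimum and maximum of those of the $Q_{t,\kappa}$. It is therefore below $\tau$ to the left of their smallest $\tau$-quantile, and at least $\tau$ at their largest $\tau$-quantile.

(c) By Corollary~\ref{cor}(ii), the counterfactual sequence is an affine function of $(w_2,\dots,w_T)$. Under the additional condition, $\bar P_{0,t}(y_0)$ is observed for every $t$. The equation $\bar\Delta_{0,t}(y_0)=w_t\bar\Delta_{a,t}(y_0)+(1-w_t)\bar\Delta_{b,t}(y_0)$ then determines $w_t$. \qed

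\subsection{Proof of Proposition~\ref{pr:ci}}

The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) states that an empirical distribution function from $n$ i.i.d.\ draws has uniform error above $x$ with probability at most $2e^{-2nx^2}$. By a union bound, with probability at least $1-\alpha$ all $KT+1$ errors are at most $\epsilon$. On this event $|\hat D_{k,t}-\bar\Delta_{k,t}|\le2\epsilon$, which gives (a).

For (b), let $D_w=w\bar\Delta_{a,t}+(1-w)\bar\Delta_{b,t}$. On the same event, each member of $\hat{\mathcal G}$ satisfies
\[
D_{w^-}-4\epsilon\le\bar G_t-\bar G_{t-1}\le D_{w^+}+4\epsilon
\]
for some $w^\pm\in[0,1]$. Hence $(w^+-w^-)(\bar\Delta_{a,t}-\bar\Delta_{b,t})\ge-8\epsilon$ everywhere, so $|w^+-w^-|\le8\epsilon/\gamma$. Since $|\bar\Delta_{a,t}-\bar\Delta_{b,t}|\le2$, the claim holds with $w=w^-$. \qed

\subsection{Proof of Theorem~\ref{th:overlap}}

(a) The trends of pooled groups form a zonoid trimmed region in the sense of Koshevoy and Mosler (1997). Let $\mathcal S$ be the set of inclusion probabilities with $\int s\,d\Lambda=p$. It is convex and weakly compact in $L^2(\Lambda)$. Let $\mathcal H_1$ be the convex set of scales with values in $[0,1]$, with the uniform norm. The function
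\[
F(s,h)=\int s(\omega)\{\Delta_\omega(h)-\Delta_0(h)\}\,d\Lambda
\]
is linear and continuous in each argument.

For a given $h$, let $A=\{\omega:\Delta_\omega(h)\ge\Delta_0(h)\}$. By Assumption~\ref{as:overlap}, $s=p1_A/\Lambda(A)$ lies in $\mathcal S$, and $F(s,h)\ge0$. The minimax theorem of Sion (1958) applies to separately continuous bilinear functions on two convex sets, one of which is compact. It gives
\[
\max_{s\in\mathcal S}\inf_{h\in\mathcal H_1}F(s,h)=\inf_{h\in\mathcal H_1}\max_{s\in\mathcal S}F(s,h)\ge0 .
\]
Let $s_b$ attain the maximum on the left. Trends have total mass zero, so $\Delta_b(h)\ge\Delta_0(h)$ extends from $\mathcal H_1$ to all bounded scales. Lemma~\ref{lem}(a) gives $\Delta_0\preceq\Delta_b$. Group $a$ is obtained symmetrically.

(b) Retain each sampled unit $\omega$ independently with probability $s_b(\omega)$. The number $N$ retained is binomial with parameters $K$ and $p$. Given $N=n\ge1$, the retained units are i.i.d.\ from $s_b\,d\Lambda/p$.

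Fix a period and draw one outcome from each retained unit. These outcomes are i.i.d.\ from the pooled distribution. Integrating the Dvoretzky--Kiefer--Wolfowitz inequality bounds the expected uniform error of their empirical survival function by $\sqrt{\pi/(2n)}$. The average survival function of the retained units is the conditional mean of this empirical survival function, so by Jensen's inequality it obeys the same bound.

Let $w^+$ be uniform on the retained units. Adding the two periods and using $\bar\Delta_0\le\bar\Delta_b$, the error needed in the upper inequality has conditional mean at most $\sqrt{2\pi/n}$. If $n=0$, any weights give an error of at most $2$. In both cases the bound is at most $\sqrt{4\pi/(n+1)}$. Since $E\{1/(N+1)\}\le1/(pK)$, the unconditional mean is at most $\sqrt{4\pi/(pK)}$. Adding the same bound for the lower inequality gives $E(e_K)\le4\sqrt\pi/\sqrt{pK}\le8/\sqrt{pK}$. \qed

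\subsection{Proof of Theorem~\ref{th:gauss}}

We use the following facts about a standard Gaussian vector $Z$ (Boucheron et al., 2013). If $f$ is $l$-Lipschitz, then $\operatorname{Var}f(Z)\le l^2$ and $P\{f(Z)>Ef(Z)+x\}\le e^{-x^2/(2l^2)}$. By Sudakov's inequality, an $\eta$-separated set $\mathcal N$ satisfies $\log|\mathcal N|\le C_0\eta^{-2}(E\max_{u\in\mathcal N}u^\top Z)^2$ for a universal $C_0$.

(a) Fix $h$ and let $z=\{\Delta_0(h)-\mu(h)\}/\sigma(h)$. Bracketing for $h$ requires some control to deviate by at least $|z|$ standard deviations in the same direction. This has probability at most $K\Phi(-|z|)$. Take the infimum over $h$.

(b) Write $\Delta_k=\mu+\Sigma^{1/2}Z_k$, with $Z_k$ standard Gaussian on the hyperplane. Let
\[
\mathcal T=\{\pm\Sigma^{1/2}h/\sigma(h):h\in\mathcal H\}.
\]
This is a symmetric set of unit vectors, and $W=E\sup_{v\in\mathcal T}v^\top Z_1\ge\sqrt{2/\pi}$. It suffices to show that, with probability at least $1-\beta$, we have $\max_kv^\top Z_k\ge R$ for all $v\in\mathcal T$.

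Set
\[
r=R+\frac1R,\qquad\eta=\frac1{2R},\qquad n=\frac{K\Phi(-r)}2 .
\]
The normal hazard rate at $x>0$ is at most $x+1/x$, which is at most $3R$ on $[R,r]$. Hence $\Phi(-r)\ge e^{-3}\Phi(-R)$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal T$, so that $\log|\mathcal N|\le4C_0W^2R^2$. If $C$ is large enough, the hypothesis gives
\begin{equation}\label{eq:n}
n\ge16W^2R^2\qquad\text{and}\qquad2|\mathcal N|e^{-n/4}\le\beta .
\end{equation}

Fix $u\in\mathcal N$ and let $I=\{k:u^\top Z_k\ge r\}$. By the Chernoff bound, $P(|I|<n)\le e^{-n/4}$. Condition on the values $u^\top Z_k$, and suppose $|I|\ge n$. Then
\[
\frac1{|I|}\sum_{k\in I}Z_k=\xi u+\frac{Z'}{\sqrt{|I|}},
\]
where $\xi\ge r$ and $Z'$ is standard Gaussian on the orthogonal complement of $u$ in the hyperplane. Let
\[
M=\sup\{-v^\top Z':v\in\mathcal T,\ |v-u|\le\eta\}\ge0 .
\]
Adding an independent Gaussian multiple of $u$ to $Z'$ and applying Jensen's inequality shows that $E(M)\le W$. Since $v^\top Z'=(v-u)^\top Z'$, $M$ is an $\eta$-Lipschitz function of $Z'$. So $M\le W+\sqrt n/(2R)$ except with probability $e^{-n/2}$. By \eqref{eq:n}, this implies $M/\sqrt n\le3/(4R)$.

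On these events, consider any $v\in\mathcal T$ within distance $\eta$ of $u$. We have $v^\top u\ge1-\eta^2/2$ and $r\le2R$. Therefore
\[
\max_kv^\top Z_k\ge\frac1{|I|}\sum_{k\in I}v^\top Z_k\ge r\Big(1-\frac1{8R^2}\Big)-\frac3{4R}\ge R .
\]
Every point of $\mathcal T$ is within $\eta$ of $\mathcal N$. A union bound over $\mathcal N$ and \eqref{eq:n} complete the proof. \qed

\subsection{Proof of Theorem~\ref{th:threshold}}

We may take $\mu=0$ and $\Delta_k=Z_k$ standard Gaussian on the hyperplane.

\emph{The limit for $K_{\rm ord}$.} Kabluchko et al.\ (2017) prove the following. Let $S_1,\dots,S_{m-1}$ be the partial sums of $m\ge d+1$ exchangeable vectors in $\R^d$ whose total is zero. Suppose any $d$ of these partial sums are almost surely linearly independent. Then
\[
P\{0\in\operatorname{conv}(S_1,\dots,S_{m-1})\}=2P(C_m\in\{d+2,d+4,\dots\}),
\]
where $C_m$ is the number of cycles in a uniform random permutation of $m$ objects.

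Let $2\le K\le m$ and $d=K-1$. Let $S_j$ collect, for $k=2,\dots,K$, the sums of the last $j$ entries of $\Delta_k-\Delta_1$. The increments are exchangeable and $(S_1,\dots,S_{m-1})$ has a density, so the formula applies. Summation by parts shows that the rigid case holds exactly when zero is a combination of the $S_j$ with strictly positive coefficients. Almost surely zero is not on the boundary of their convex hull, so this event coincides almost surely with the event in the formula. Since $C_m$ is even with probability $1/2$,
\[
P(\text{rigid})=2P(C_m\in\{K+1,K+3,\dots\}),\qquad P(\text{ordered})=2P(C_m\in\{K-1,K-3,\dots\}).
\]
For $K=2$ the second probability is $2/m$. The variable $C_m$ is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/m$, so $C_m/\log m\to1$ in probability. The ordered case persists when controls are added, and the limit follows.

\emph{The limit for $K_{\rm br}$.} Let $\mathcal H$ be the set of all scales. Let $\Pi$ be the Euclidean projection onto the cone of nondecreasing vectors with sum zero. Then $\rho=\rho(Z_0)$, where
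\[
\rho(z)=\max\{|\Pi z|,|\Pi(-z)|\}.
\]
The projection of a standard Gaussian vector in $\R^m$ onto the cone of all nondecreasing vectors has expected squared norm $\sum_{i\le m}1/i$ (Amelunxen et al., 2014). Removing the constant direction gives $E|\Pi Z_0|^2=\sum_{i=2}^m1/i$. The function $|\Pi z|$ is $1$-Lipschitz, so its variance is at most one. Hence
\[
\rho=\sqrt{\log m}+O_P(1),\qquad W\le\sqrt{\log m}+2 .
\]
Apply Theorem~\ref{th:gauss} conditionally on $Z_0$, with $\beta=1/m$. With probability tending to one,
\begin{equation}\label{eq:two}
\frac1{\Phi(-\rho)\log m}\le K_{\rm br}\le1+\frac{C(W^2\rho^2+\log m)}{\Phi(-\rho)} .
\end{equation}
Since $-\log\Phi(-\rho)=\rho^2/2+O(\log\rho)$ for large $\rho$, we obtain $\log K_{\rm br}=\frac12\log m+O_P(\sqrt{\log m})$.

\emph{The limit for $K_{\rm mix}$.} Now let $\mathcal H$ consist of all nonconstant functions. Bracketing for all $h\in\mathcal H$ is equivalent to $\Delta_0\in\operatorname{conv}(\Delta_1,\dots,\Delta_K)$. For this family, $\rho=|Z_0|=\sqrt m+O_P(1)$ and $W^2\le m$. The bounds \eqref{eq:two} then hold for $K_{\rm mix}$, so $\log K_{\rm mix}=m/2+O_P(\sqrt m)$. This proves (a).

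(b) Return to the family of all scales. On every scale, the half-width is at most $\sigma(h)\max_{k\le K}\rho(Z_k)$. The function $\rho(\cdot)$ is $1$-Lipschitz. Gaussian concentration and a union bound give $\max_k\rho(Z_k)\le W+\sqrt{2\log K}+O_P(1)$, which is the claim.

(c) Condition on the controls. The set $A$ of treated trends that satisfy the bounds on all scales is closed and convex. The restriction on the widths gives
\[
\tfrac12A+\tfrac12(-A)\subseteq\{z:\rho(z)\le c\sqrt{\log m}\}.
\]
The Gaussian measure is symmetric and log-concave, so the set on the left has at least the measure of $A$. Since $Z_0$ is independent of the controls,
\[
P(Z_0\in A)\le P\{\rho(Z_0)\le c\sqrt{\log m}\}\to0 .
\]
This proves (c). \qed

\end{document}
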